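# Corrected Lookahead Iteration (CLI): Solving Misspecified Problems to Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Markov Decision Processes (MDPs) with a misspecified representation contain an error floor that more data does not remove. We show that with a simulator this floor can be removed at polynomial cost. Let $\theta\in[0,1]$ be the relative error with which the representation predicts one-step expectations, so that the empty representation has $\theta=1$. For every fixed $\theta<1$ and every fixed number $A$ of actions, $\varepsilon$-optimal planning takes a number of simulator calls that is polynomial in the horizon, in $1/\varepsilon$ and in the size of the representation. The exponent is $O(1+\ln A/\ln(1/\theta))$, which is optimal up to a constant factor. For a given partition of the state space, our algorithm also runs in polynomial time. Sample bounds of the same form hold when the partition and the options must be learned. For transitions that are Lipschitz in total variation, we obtain the rate $\varepsilon^{-2-o(1)}$ in every dimension.

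## 1 Introduction

A Reinforcement Learning (RL) agent in a large state space depends on a representation, such as a partition or a feature map, and that representation is rarely right. Mankowitz, Mann and Mannor (2016) asked whether such a *misspecified problem* can be repaired by solving local problems and passing values between them. Their algorithm, IHOMP, learns one option for each of the $m$ classes of a partition. With $H=1/(1-\gamma)$, its loss is at most $m(\eta+\nu)H^2+\varepsilon$, where $\eta$ is the error of the local solver and $\nu$ is the error of policy evaluation. This bound is useful only if the representation is already very accurate on every class. We ask whether an inaccurate representation can be repaired.

**What does misspecification cost?** The standard answer is an error floor. If aggregated states have transition laws within total variation distance $\theta$, the aggregated model loses $O(\theta H^2)$, even when rewards are represented exactly (Whitt, 1978). This bound is vacuous once $\theta$ exceeds $1/H$. Guarantees for linear features also contain a floor proportional to the misspecification (Jin et al., 2020; Zanette et al., 2020), including those that use a simulator (Lattimore et al., 2020; Weisz et al., 2022).

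**How is the floor usually lowered?** One can refine the representation. In dimension $D$, the cost is then a power of $1/\varepsilon$ whose exponent grows with $D$ (Chow and Tsitsiklis, 1991; Shah and Xie, 2018). One can also look ahead with a simulator. A lookahead of depth $\ell$ reduces the error by $\gamma^\ell$, so the exponent then grows with $H$ (Kearns et al., 2002; Efroni et al., 2018).

**Proposed algorithm:** We use the representation to correct *every layer* of a lookahead. Each correction only has to predict the error left by the layers below it. A representation with relative error $\theta$ therefore shrinks that error by a factor $\theta$ per layer. Depth $\ell$ gives error $\theta^\ell H$ in place of $\gamma^\ell H$, so logarithmic depth is enough. Corrected Lookahead Iteration (CLI) learns the corrections. As in boosting (Schapire, 1990), any fixed advantage over a trivial predictor is turned into arbitrary accuracy.

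**How coarse can the partition be?** It is enough that two states of the same class, under the same action, have next-state distributions that overlap by a fixed amount. Rewards may vary arbitrarily inside a class. The same partition serves every accuracy and every discount factor.

**Contributions:**

1. Theorem 1 shows that CLI plans to any accuracy in polynomial time, given any partition with $\theta<1$.
2. Theorem 2 shows that its exponent is optimal up to a constant factor, and that the condition $\theta<1$ cannot be dropped.
3. Theorem 3 treats general features that must be selected from a family. It also finds a nearly best hierarchical policy in any finite class, with no assumption on that class.
4. Theorem 4 and Corollary 1 give nearly the Monte Carlo rate in continuous domains of any dimension.

Complete proofs are in the supplementary material.

## 2 Background

Let $M=\langle S,\mathcal A,P,R,\gamma\rangle$ be an MDP. The state space $S$ is standard Borel, there are $A=|\mathcal A|\ge2$ actions, and $R$ is a known measurable function with values in $[0,1]$. We assume $H=1/(1-\gamma)\ge2$. Accuracies $\varepsilon$ lie in $(0,1]$ and failure probabilities $\delta$ lie in $(0,1/2]$.

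For a pair $x=(s,a)$, let $P_x$ be the law of the next state, and let $(Pf)(x)=\int f\,dP_x$. The kernel $P$ is unknown. A *call* to the simulator at $x$ returns an independent sample from $P_x$. The norm $\|\cdot\|$ is the supremum norm, and $[y]$ denotes $y$ clipped to $[0,H]$.

A *backup rule* $\mathsf b$ turns action values $q$ into state values $\mathsf bq$. It is either the maximum, $(\mathsf bq)(s)=\max_aq(s,a)$, or the average $\sum_a\pi(a|s)q(s,a)$ under a stationary policy $\pi$. Let $V^{\mathsf b}$ be the bounded solution of $V=\mathsf b(R+\gamma PV)$. It equals $V^*$ or $V^\pi$, respectively. We write $TV=\max_a(R+\gamma PV)$ and $Q^*=R+\gamma PV^*$.

As in Kearns et al. (2002), a planner may call the simulator before it acts.

## 3 Corrected Lookaheads

A representation is a bounded measurable map $\phi:S\times\mathcal A\to\mathbb R^d$. Let $\mathcal L_\phi=\{\phi^\top w:w\in\mathbb R^d\}$.

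**Definition 1.** The **relative misspecification** of $\phi$ is
$$\theta(\phi)=\sup_{\|f\|\le1}\ \min_{g\in\mathcal L_\phi}\|Pf-g\| .$$

Taking $g=0$ shows that $\theta(\phi)\le1$ always holds. Two cases are of particular interest.

- A partition $\mathcal P$ with $m$ classes gives $d=mA$ indicator features. The best constant on a class is the midpoint of the range of values there. Hence
$$\theta(\mathcal P)=\sup\{\mathrm{TV}(P_{s,a},P_{s',a}):\ a\in\mathcal A,\ s\text{ and }s'\text{ in the same class}\}.$$
- In an approximately linear MDP, each $P_x$ is within $L^1$ distance $\zeta$ of $\phi(x)^\top\psi$, for a vector $\psi$ of signed measures. Then $\theta(\phi)\le\zeta$.

Throughout, $\theta>0$ denotes a known upper bound on the relative misspecification.

A **corrected lookahead** of depth $\ell$, with corrections $g_1,\dots,g_\ell$, is the recursion
$$v_0=0,\qquad q_j=R+g_j+\gamma Pv_{j-1},\qquad v_j=[\mathsf bq_j]. \tag{1}$$
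Only the corrections are stored. The first lemma shows that they are enough to describe a value function.

**Lemma 1.** *Let $\theta(\phi)\le\theta\le 1$, and let $\mathcal G$ be a $\Delta$-net of $\{g\in\mathcal L_\phi:\|g\|\le2H\}$. For every rule $\mathsf b$ there are $g_1,\dots,g_\ell\in\mathcal G$ with $\|v_\ell-V^{\mathsf b}\|\le\theta^\ell H+\ell\Delta$.*

*Proof.* Put $f=V^{\mathsf b}-v_{j-1}$, so that $\|f\|\le H$. Then $R+\gamma PV^{\mathsf b}-q_j=\gamma Pf-g_j$. Some $g\in\mathcal L_\phi$ is within $\theta\|f\|$ of $\gamma Pf$, and it satisfies $\|g\|\le2H$. Choose $g_j\in\mathcal G$ within $\Delta$ of $g$. Backups and clipping are nonexpansive, so
$$\|v_j-V^{\mathsf b}\|\le\theta\|v_{j-1}-V^{\mathsf b}\|+\Delta.\qquad\square$$

The second lemma shows that shallow lookaheads are cheap to evaluate. We state it for the more general recursion
$$v_0=0,\qquad q_j(x)=c_j(x)+\mathbb E[W\,v_{j-1}(Y)],\qquad v_j=[\mathsf bq_j]. \tag{2}$$
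Here $c_j$ is a known bounded function. The random pair $(W,Y)$ has a law that depends on $j$ and $x$ and can be sampled with one call. We assume $|W|\le\Gamma$ for some $\Gamma\ge1$. Recursion (1) is the case $c_j=R+g_j$, $W=\gamma$ and $\Gamma=1$.

**Lemma 2.** *Let $\ell\ge1$, $\beta\in(0,1]$ and $\xi\in(0,H]$. At any state $s$ there is an estimator $\hat q$ with $\mathbb E\max_a|\hat q(a)-q_\ell(s,a)|^2\le\xi^2/4$ that uses at most*
$$40\,(24\Gamma A/\beta)^{4\ell}\,(H/\xi)^{2+\beta}$$
*calls. The coordinatewise median of $O(\ln(1/\delta))$ copies has error at most $\xi$ with probability at least $1-\delta$. The calls made do not depend on the functions $c_j$ or on $\mathsf b$.*

The estimator is a nested multilevel Monte Carlo scheme. This technique is known (Giles, 2008; Beck et al., 2023; Syed and Wang, 2023). We include a proof because we need the explicit dependence on the depth.

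## 4 Corrected Lookahead Iteration (CLI)

Lemma 1 chooses the corrections using the unknown value function. CLI (Algorithm 1) avoids this by running value iteration in blocks of $\ell$ steps, with $\mathsf b=\max$. Applying $T^\ell$ to a lookahead of depth $\ell$ gives one of depth $2\ell$. CLI then compresses the result back to depth $\ell$, so the depth never accumulates.

CLI takes a partition, one state $\bar s_i$ from each class, and a query state $s_0$. It trains on states drawn from the following distribution $\mu$. Choose one of $s_0,\bar s_1,\dots,\bar s_m$ uniformly, choose $j\in\{0,\dots,\ell\}$ uniformly, and take $j$ uniformly random actions.

**Algorithm 1: Corrected Lookahead Iteration**

*Parameters:* depth $\ell$, iterations $K$, sample size $n$, tolerance $\xi$.

1. Set $V_0=0$, $r_0=H$, and $r_j=\theta r_{j-1}+\xi$ for $j\ge1$.
2. For $k=1,\dots,K$:
   - Set $v_0=0$, and write $U_j=T^jV_{k-1}$.
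   - For $j=1,\dots,\ell$:
     - **Residual.** Let $f_j$ be $U_{j-1}-v_{j-1}$ clipped to $[-r_{j-1},r_{j-1}]$.
     - **Evaluation.** Draw $n$ fresh states from $\mu$. Estimate $\gamma Pf_j$ to within $\xi$ at each of them, for every action.
     - **Correction.** For each class and action, let $g_j$ be the midpoint of the largest and smallest estimates, or $0$ if the class has no sample. Define $q_j$ and $v_j$ by (1).
   - Set $V_k=v_\ell$.
3. Return an estimate of $(R+\gamma PV_K)(s_0,\cdot)$ with error at most $\xi$.

No function on $S$ is tabulated. Each $U_j$ and $v_j$ is a lookahead of depth at most $2\ell$, evaluated on demand by Lemma 2.

## 5 Analysis of CLI

Our bounds are stated in terms of
$$\Psi=A^{c}\left(\frac H\varepsilon\right)^{c\left(1+\frac{\ln A}{\ln(1/\theta)}\right)},$$
where $c$ is a sufficiently large universal constant.

**Theorem 1.** *Let $\mathcal P$ have $m$ classes and satisfy $\theta(\mathcal P)\le\theta<1$. For any state $s_0$, the median of $O(\ln(1/\delta))$ runs of CLI is within $\varepsilon$ of $Q^*(s_0,\cdot)$ with probability at least $1-\delta$. The number of calls and the running time are $O(m^3\Psi\ln(1/\delta))$.*

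*Consequently, there is a policy $\pi$ with $\|V^*-V^\pi\|\le\varepsilon$ that takes time $O(m^3\Psi)$ per decision.*

Running time counts arithmetic operations, calls, and evaluations of $R$ and of class membership.

The proof has three steps. First, the corrections are accurate outside a set of small $\mu$-measure. Second, no policy reaches such a set with large probability, even over the whole horizon. This holds because at each step all but a fraction $\theta$ of the probability mass is dominated by transitions from the states $\bar s_i$. Third, the errors of successive compressions add up and are not amplified.

The next theorem adapts the tree construction of Kearns et al. (2002).

**Theorem 2.** *Let $\theta\in(0,1]$ and $\varepsilon\le\gamma\theta H/8$. There is a family of MDPs, with a common two-class partition satisfying $\theta(\mathcal P)\le\theta$, for which the following holds. Suppose that on every member a method outputs, with probability at least $7/8$, a policy that is $\varepsilon$-optimal at $s_0$. Then on some member its expected number of calls, up to and including the first decision, is at least*
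$$\frac1{64A}\left(\frac{H}{8\varepsilon}\right)^{\ln A/\ln(1/(\gamma\theta))}.$$

For $\theta\le\gamma$, this exponent is at least $\ln A/(2\ln(1/\theta))$. An exponent of at least $2$ is needed even with three states, by the standard bound for distinguishing two coins. The exponent in Theorem 1 is therefore optimal up to a constant factor in this range. At $\theta=1$ the lower bound is exponential in $H$. In effect, the partition replaces the discount factor by $\theta$ in the cost of planning.

Correcting value iteration with a coarse model is an old idea. It appears in adaptive and biased aggregation (Bertsekas and Castañon, 1989; Bertsekas, 2019) and in operator splitting (Rakhsha et al., 2022). The exact versions of these methods update a value at every state. Our point is that the uncorrected part of the computation is forgotten at rate $\theta$, so it can be recomputed locally when needed.

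There is no conflict with the lower bounds of Du et al. (2020) and Lattimore et al. (2020). Their hard instances have $\theta=1$ or exponentially many actions.

## 6 Learning Partitions and Options via Optimistic Elimination

CLI needs the partition in advance. Suppose now that we only have a finite family $\mathcal F$ of representations of dimension at most $d$, and that one unknown member satisfies $\theta(\phi)\le\theta<1$. The members may be partitions or general feature maps. Let $\mathcal B$ be a finite set of backup rules.

**Theorem 3.** *There is an algorithm that, with probability at least $1-\delta$, returns a policy $\pi$ with*
$$V^\pi(s_0)\ge\max_{\mathsf b\in\mathcal B}V^{\mathsf b}(s_0)-\varepsilon .$$
*It calls the simulator only at $s_0$ and at states it has already observed. Its expected number of calls is*
$$O\!\left(d^2\,\big(d+\ln(|\mathcal F||\mathcal B|/\delta)\big)^2\,\Psi\right).$$
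*In particular:*

*(a) If $\mathcal B=\{\max\}$, then $\pi$ is $\varepsilon$-optimal at $s_0$ and makes $O(\Psi)$ calls per decision.*

*(b) If $\mathcal B$ is a class of stationary policies, then $\pi$ belongs to that class and makes no calls.*

Part (a) shows that a linear MDP with any misspecification $\zeta<1$ has no error floor. The threshold depends on neither $d$ nor $H$.

Part (b) addresses the joint learning of options and partitions. Let $\mathcal B$ consist of all policies obtained by choosing an $m$-class partition from a finite family $\mathfrak P$ and one option from a finite set $\Pi$ for each class. Then $\ln|\mathcal B|\le\ln|\mathfrak P|+m\ln|\Pi|$. The output is within $\varepsilon$ of the best such hierarchy, however large the local error $\eta$ is. Without an assumption on the dynamics, finding the best policy in a class can take exponentially many calls (Krishnamurthy et al., 2025).

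The algorithm treats each corrected lookahead as a hypothesis. It follows the most optimistic one, and discards every hypothesis that violates its Bellman equation at a sampled state. This scheme is modeled on SimGolf (Mhammedi et al., 2024). The analysis uses coverability (Xie et al., 2023), and samples are shared among hypotheses as in Kearns et al. (1999). SimGolf assumes a realizable value class and bounded coverability. We show that $\theta<1$ implies both properties to any required accuracy.

## 7 Continuous Domains

When $\theta$ is small, a variant of CLI has a much better exponent, and its training need only be done once. Call $x_1,\dots,x_J$ *anchors* with constant $\Lambda\ge1$ if there are known measurable weights satisfying
$$\phi(x)=\sum_i\lambda_i(x)\phi(x_i),\qquad\sum_i|\lambda_i(x)|\le\Lambda .$$
For a partition, the pairs $(\bar s_i,a)$ are anchors with $J=mA$ and $\Lambda=1$.

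Define $(Ef)(x)=(Pf)(x)-\sum_i\lambda_i(x)(Pf)(x_i)$. Anchored CLI starts from $V_0=0$, estimates $w_{k,i}\approx(PV_k)(x_i)$, and defines
$$Q_{k+1}=R+\gamma\sum_iw_{k,i}\lambda_i+\gamma EV_k,\qquad V_{k+1}=[\max_aQ_{k+1}]. \tag{3}$$
This splits the dynamics into a low-rank part and a contracting remainder, as in deflated value iteration (Lee et al., 2024). Here the remainder is simulated, and only the numbers $w_{k,i}$ are stored.

**Theorem 4.** *Suppose $(1+\Lambda)\theta(\phi)\le\kappa$ for some $\kappa\in(0,1)$. For $\beta\in(0,1]$, put*
$$G=\frac{48\Lambda A}{\beta},\quad Z=\frac{8\Lambda H^2}{\varepsilon},\quad p=2+\beta+\frac{4\ln G}{\ln(1/\kappa)},\quad K=\Big\lceil H\ln\frac{4H}{\varepsilon}\Big\rceil .$$
*Anchored CLI stores $JK$ numbers after $O(JKG^8Z^p\ln(JK/\delta))$ calls. With probability at least $1-\delta$, these numbers have the following property. At any state $s$, a further $O(G^8Z^p\ln(1/\delta'))$ calls give $Q^*(s,\cdot)$ to within $\varepsilon$ with probability at least $1-\delta'$.*

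**Corollary 1.** *Let $S=[0,1]^D$, and suppose $\mathrm{TV}(P_{s,a},P_{s',a})\le L\|s-s'\|_\infty$ for a known $L\ge1$. For each $\beta\in(0,1]$ there is a constant $C=C(A,\beta)$ such that $Q^*(s,\cdot)$ can be estimated to within $\varepsilon$ at any given state, with high probability, using*
$$\widetilde O\!\left((CL)^D\,H\,(H^2/\varepsilon)^{2+\beta}\right)$$
*calls. No regularity of $R$ is needed.*

*Proof.* Apply Theorem 4 with $\beta/2$ in place of $\beta$, with $\Lambda=1$ and with $\kappa=(96A/\beta)^{-8/\beta}$. Then $p=2+\beta$. A grid with $\lceil2L/\kappa\rceil^D$ cells has $\theta(\mathcal P)\le\kappa/2$. $\square$

For fixed $A$, $L$ and $D$, the cost is $H^{5+o(1)}\varepsilon^{-2-o(1)}$. The hypothesis holds for Lipschitz dynamics with nondegenerate additive Gaussian noise followed by clipping to the domain, as in Puddle World.

Nonparametric methods need order $\varepsilon^{-(D+2)}$ samples in the worst case, which is unavoidable if the whole value function must be stored (Shah and Xie, 2018). Rust (1997) obtains an exponent independent of $D$, but his method evaluates transition densities. A recent preprint on planning at a single state (arXiv:2612.24076) shows that the exponent must grow with the smaller of $D$ and $H$ for a class that includes deterministic dynamics. Corollary 1 shows that continuity in total variation removes both from the exponent, using samples alone.

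## 8 Discussion

We have shown that any representation with relative misspecification below $1$ can be repaired completely. Its quality determines the exponent of the cost and places no limit on the accuracy.

The results have three limitations.

- The condition $\theta<1$ requires noise. It fails for a partition in which two states of one class move deterministically to different states under the same action.
- Theorem 3 bounds calls and not computation. Its algorithm enumerates hypotheses.
- Competing with $V^*$ requires calls at decision time, and this cannot be avoided. Let $s_0$ lead uniformly to $N$ states. In each, let one hidden action reach a rewarding absorbing state with probability $\theta$, and let all other transitions lead to a sink. A three-class partition has misspecification $\theta$. Yet a policy fixed after $o(N)$ calls loses $(1-o(1))(1-1/A)\gamma^2\theta H$ on average.

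We have not optimized the constant $c$. It remains open whether general features admit a polynomial-time algorithm for every $\theta<1$.

## Supplementary Material

### A. Proof of Lemma 2

Set $\hat v_{j,n}=0$ if $j=0$ or $n=0$. For $j,n\ge1$, set $\hat v_{j,n}=[\mathsf b\hat q_{j,n}]$, where
$$\hat q_{j,n}(x)=c_j(x)+\sum_{i=1}^n4^{i-n}\sum_{u=1}^{4^{n-i}}W_{iu}\big(\hat v_{j-1,i}(Y_{iu})-\hat v_{j-1,i-1}(Y_{iu})\big).$$
The pairs $(W_{iu},Y_{iu})$ are independent samples for $(j,x)$, and every recursive evaluation uses fresh randomness. The calls made do not depend on the $c_j$ or on $\mathsf b$.

**Error.** Let $e_{j,n}=\sup_s\|\hat v_{j,n}(s)-v_j(s)\|_{L^2}$. The expectations of the levels telescope, so $\hat q_{j,n}(x)$ has bias at most $\Gamma e_{j-1,n}$. Level $i$ has standard deviation at most $2^{i-n}\Gamma(e_{j-1,i}+e_{j-1,i-1})$. Adding these bounds and paying a factor $\sqrt A$ for the maximum over actions gives
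$$e_{j,n}\le\sup_s\Big\|\max_a|\hat q_{j,n}(s,a)-q_j(s,a)|\Big\|_{L^2}\le3\Gamma\sqrt A\sum_{i=0}^n2^{i-n}e_{j-1,i}.$$
We have $e_{0,n}=0$, $e_{j,0}\le H$ and $\sum_{i=0}^n\binom{i+j-1}{j-1}=\binom{n+j}j$. By induction on $j$, the right-hand side is at most
$$H2^{-n}(3\Gamma\sqrt A)^j\binom{n+j}j .$$

**Cost.** Let $C_{j,n}$ be one plus the number of calls used by $\hat v_{j,n}(s)$. It equals $1$ if $j=0$ or $n=0$. Otherwise
$$C_{j,n}\le A\sum_{i=1}^n4^{n-i}(C_{j-1,i}+C_{j-1,i-1})\le2A\sum_{i=0}^n4^{n-i}C_{j-1,i}.$$
Hence $C_{j,n}\le4^n(2A)^j\binom{n+j}j$. The number of arithmetic operations is of the same order.

**Choice of $n$.** Let $z=2^{-\beta/4}$, so that $1-z\ge\beta/8$. Since $\binom{n+\ell}\ell z^n(1-z)^\ell\le1$, we have $\binom{n+\ell}\ell\le2^{\beta n/4}(8/\beta)^\ell$. With $G=24\Gamma A/\beta$, the $L^2$ error is therefore at most $H2^{-(1-\beta/4)n}G^\ell$, and the cost is at most $2^{(2+\beta/4)n}G^\ell$.

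Take the least $n$ with $2^{(1-\beta/4)n}\ge2G^\ell H/\xi$. The $L^2$ error is then at most $\xi/2$. Because $2+\beta/4\le(2+\beta)(1-\beta/4)$, the cost is at most
$$2^{9/4}(2G^\ell H/\xi)^{2+\beta}G^\ell\le40\,G^{4\ell}(H/\xi)^{2+\beta}.$$
By Markov's inequality, each copy has error above $\xi$ with probability at most $1/4$. Hoeffding's inequality gives the claim about the median. $\square$

### B. Two covering lemmas

Let $\bar P$ be the kernel $s\mapsto\sum_aP_{s,a}$, and let $\delta_s$ be the point mass at $s$.

**Lemma 3.** *Let $\nu_0$ be a finite measure with $(P_x-\nu_0)^+(S)\le\theta'$ for all $x$. Put $\nu=\sum_{j<\ell}(\delta_{s_0}+\nu_0)\bar P^j$. Then $\nu(S)\le(1+\nu_0(S))A^\ell$. Moreover, for every Markov policy started at $s_0$, every time $i$ and every measurable set $B$,*
$$\Pr[s_i\in B]\le\nu(B)+(\theta')^\ell .$$

*Proof.* The mass bound follows from $\sum_{j<\ell}A^j\le A^\ell$.

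The kernel $N_x=(P_x-\nu_0)^+$ satisfies $N_x\le P_x\le\nu_0+N_x$. Let $N^{(i)}$ be its average over the action chosen at time $i$. Then $N^{(i)}\le\bar P$, and $N^{(i)}$ has mass at most $\theta'$ at each state. The law $\sigma_i$ of $s_i$ satisfies
$$\sigma_{i+1}\le\nu_0+\sigma_iN^{(i)}.$$
Unroll this inequality $\min(i,\ell)$ times. If $i<\ell$, the result is at most $\nu$. Otherwise it is at most $\nu+\sigma_{i-\ell}N^{(i-\ell)}\cdots N^{(i-1)}$, and the last term has mass at most $(\theta')^\ell$. $\square$

**Lemma 4.** *Let $\phi$ have dimension at most $d$ and satisfy $\theta(\phi)\le\theta\le1$. For every $\tau>0$ there is a measure $\nu_0$ of mass at most $4d/\tau^2$ such that $(P_x-\nu_0)^+(S)\le\theta+\tau$ for all $x$.*

*Proof.* Start from $\nu_0=0$. While some $x$ violates the conclusion, replace $\nu_0$ by $\max(\nu_0,P_x)$. Suppose that $n\ge1$ steps have been made, using $x_1,\dots,x_n$. Each step added mass greater than $\theta+\tau$. Divide $S$ into sets $B_1,\dots,B_n$ such that $P_{x_i}$ has the largest density on $B_i$. Then
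$$n(\theta+\tau)<\nu_0(S)=\sum_iP_{x_i}(B_i)=\mathbb E\sum_i\chi_i\,(Pf_\chi)(x_i),$$
where the $\chi_i$ are independent uniform signs and $f_\chi=\sum_i\chi_i\mathbf 1_{B_i}$.

Choose $g_\chi\in\mathcal L_\phi$ within $\theta$ of $Pf_\chi$. The vector $(g_\chi(x_i))_i$ has Euclidean norm at most $2\sqrt n$. It lies in a subspace of $\mathbb R^n$ of dimension at most $d$ that does not depend on $\chi$. The projection of $\chi$ onto that subspace has expected norm at most $\sqrt d$. The right-hand side above is therefore at most $n\theta+2\sqrt{nd}$.

It follows that $n<4d/\tau^2$. So the process stops, and the final measure has mass at most $4d/\tau^2$. $\square$

### C. Proof of Theorem 1

Set
$$t=\lceil H\ln(4H/\varepsilon)\rceil,\quad\alpha=\frac{\varepsilon}{10Ht^2},\quad\xi=\alpha H,\quad\ell=\Big\lceil\frac{\ln(1/\alpha)}{\ln(1/\theta)}\Big\rceil .$$
Then $\gamma^tH\le\varepsilon/4$ and $\theta^\ell\le\alpha$. Since $1/\alpha\le(H/\varepsilon)^{O(1)}$, any quantity of the form $(H/\varepsilon)^{O(1)}A^{O(\ell)}$ is at most $\Psi$ when $c$ is large enough.

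If $\ell\ge t$, no corrections are needed. The uncorrected lookahead of depth $t$ is within $\varepsilon/4$ of $Q^*$, and we return its estimate from Lemma 2. So assume $\ell<t$, and set
$$K=\lceil t/\ell\rceil,\qquad C=(m+1)(\ell+1)A^\ell,\qquad n=\lceil32\,tmAC/\alpha\rceil .$$
We have $K\le t$, $\ t\le K\ell<2t$, and $r_\ell\le\theta^\ell H+\ell\xi\le t\alpha H$.

**Cost.** To estimate $\gamma Pf_j(x)$, draw $O(\alpha^{-2}\ln(1/\delta'))$ next states. At each one, evaluate $U_{j-1}$ and $v_{j-1}$ to within $\xi/4$ using Lemma 2 with $\beta=1$. Then average the clipped differences and multiply by $\gamma$. Each evaluation costs $A^{O(\ell)}\alpha^{-3}$ times a logarithmic factor.

Choose the failure probabilities so that all estimates in a run are accurate with probability at least $7/8$. There are at most $2tnA$ estimates of this kind, followed by the final one. The total cost is
$$m^2\ln^2(2m)\,(H/\varepsilon)^{O(1)}A^{O(\ell)}=O(m^3\Psi).$$

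**Step 1: the exceptional set is small.** Consider step $j$ of iteration $k$. Call a state $s$ *exceptional* in either of two cases:

- its class received no sample;
- for some $a$, the number $Pf_j(s,a)$ lies outside the closed interval spanned by the values $Pf_j(s',a)$ at the sampled states $s'$ of its class.

The function $f_j$ is fixed before these states are drawn. Among $n+1$ independent draws from $\mu$, at most $2mA$ are the unique maximizer or the unique minimizer of some $Pf_j(\cdot,a)$ within their class. By exchangeability, the exceptional set has expected $\mu$-measure at most $2mA/(n+1)$.

Let $B$ be the union of the exceptional sets over all $k$ and $j$. Then $\mathbb E\mu(B)\le4tmA/n$, so $\mu(B)\le\alpha/C$ with probability at least $7/8$. From now on, assume this bound and the accuracy of all estimates. Together they hold with probability at least $3/4$.

On each class, $\gamma Pf_j(\cdot,a)$ varies by at most $2\theta r_{j-1}$. The correction $g_j$ is within $\xi$ of the midpoint of the true sampled values. Therefore
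$$|g_j-\gamma Pf_j|(s,a)\le\theta r_{j-1}+\xi=r_j\qquad\text{for all }s\notin B\text{ and all }a. \tag{4}$$

**Step 2: no policy is likely to reach $B$.** Let $\rho_i(s)$ be the largest probability, starting from $s$, of visiting $B$ at one of the times $0,\dots,i-1$. Thus $\rho_0=0$. For $i\ge1$, we have $\rho_i=1$ on $B$ and $\rho_i=\max_aP\rho_{i-1}$ elsewhere. The maximum is attained by a Markov policy, the sequence $\rho_i$ is nondecreasing, and $\max_aP\rho_{i-1}\le\rho_i$ everywhere.

Apply Lemma 3 with $\nu_0=\sum_{i,a}P_{\bar s_i,a}$ and $\theta'=\theta$. Since $\nu_0=\sum_i\delta_{\bar s_i}\bar P$, the definition of $\mu$ gives $\nu\le C\mu$. A union bound over times yields
$$\rho_{2t}(s_0)\le2t\,(C\mu(B)+\theta^\ell)\le4t\alpha. \tag{5}$$

**Step 3: errors add.** Fix an iteration $k$, and let $e_j=(|U_j-v_j|-r_j)^+$. By the definition of $f_j$, we have $|U_{j-1}-v_{j-1}-f_j|=e_{j-1}$. For $s\notin B$, (4) gives
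$$|q_j-R-\gamma PU_{j-1}|(s,a)=|g_j-\gamma P(U_{j-1}-v_{j-1})|(s,a)\le r_j+Pe_{j-1}(s,a).$$
Hence $e_j\le\max_aPe_{j-1}$ outside $B$, while $e_j\le H$ everywhere. Since $e_0=0$, induction gives $e_j\le H\rho_j$. In particular,
$$|V_k-T^\ell V_{k-1}|\le r_\ell+H\rho_\ell .$$

If $|V-V'|\le y+y'\rho_i$ for constants $y,y'\ge0$, then $|TV-TV'|\le y+y'\rho_{i+1}$. Induction on $k$ now gives
$$|V_k-T^{k\ell}0|\le k\,(r_\ell+H\rho_{k\ell}).$$
Also $\|T^{K\ell}0-V^*\|\le\varepsilon/4$. Using $K\ell+1\le2t$ and (5), we obtain
$$|R+\gamma PV_K-Q^*|(s_0,a)\le\frac\varepsilon4+t\,(t\alpha H+4t\alpha H)=\frac{3\varepsilon}4 .$$
The final estimate adds at most $\xi\le\varepsilon/10$. One run therefore succeeds with probability at least $3/4$, and taking medians raises this to $1-\delta$.

**The policy.** At each decision, run the procedure with accuracy $\varepsilon/(4H)$ and failure probability $\varepsilon/(2H^2)$, and act greedily. At every state $s$, the chosen action satisfies $\mathbb E[V^*(s)-Q^*(s,a)]\le\varepsilon/H$. Summing the discounted losses gives $\|V^*-V^\pi\|\le\varepsilon$. The change of accuracy only affects $c$. $\square$

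### D. Proof of Theorem 2

Let $\ell=\lfloor\ln(H/(8\varepsilon))/\ln(1/(\gamma\theta))\rfloor$, which is at least $1$. The states are the action strings of length less than $\ell$, an absorbing sink and an absorbing goal. The start $s_0$ is the empty string. The reward is $1$ at the goal and $0$ elsewhere.

Members of the family are indexed by strings $u^*$ of length $\ell$. Action $a$ at a string $u$ has the following effect.

- If $|u|<\ell-1$, it leads to $ua$ with probability $\theta$.
- If $ua=u^*$, it leads to the goal with probability $\theta$.
- All remaining probability goes to the sink.

Every state other than the goal sends probability at least $1-\theta$ to the sink. So the partition into the goal and the rest has $\theta(\mathcal P)\le\theta$.

We have $V^*(s_0)=(\gamma\theta)^\ell H\ge8\varepsilon$, and a wrong first action earns nothing. An $\varepsilon$-optimal policy must therefore play the first letter of $u^*$ with probability at least $7/8$. Overall, the method plays it with probability at least $49/64>3/4$.

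Let $N$ bound the expected number of calls on every member. Abort the method if it tries to make more than $8N$ calls. By Markov's inequality, it still succeeds with probability at least $5/8$.

Now draw $u^*$ uniformly, and couple the run with a run on the MDP in which no string leads to the goal. The two runs agree unless the second one calls the pair corresponding to $u^*$. This has probability at most $8N/A^\ell$. The second run is independent of $u^*$, so it plays the right letter with probability at most $1/A\le1/2$. Hence $8N/A^\ell\ge1/8$. This gives $N\ge A^\ell/64$, which implies the stated bound. $\square$

### E. Proof of Theorem 3

Set
$$\xi=\frac{\varepsilon}{56H},\quad\alpha=\frac{\varepsilon}{4H^2},\quad\ell=\Big\lceil\frac{\ln(H/\xi)}{\ln(1/\theta)}\Big\rceil,\quad\tau=\frac{\alpha}{6\ell},\quad C=\frac{5dA^\ell}{\tau^2}.$$

**Coverage.** Let $\omega^\pi=(1-\gamma)\sum_i\gamma^i\Pr^\pi[s_i\in\cdot]$ be the occupancy measure from $s_0$. Apply Lemma 4 to the good member of $\mathcal F$, and then Lemma 3 with $\theta'=\min(1,\theta+\tau)$. We have $(\theta')^\ell\le\theta^\ell+\ell\tau\le\alpha/3$. So there is a measure $\nu$ of mass at most $C$ with
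$$\omega^\pi(B)\le\nu(B)+\alpha/3\quad\text{for all stationary }\pi\text{ and all measurable }B. \tag{6}$$
The algorithm does not need to know $\nu$.

**Hypotheses.** For each $\phi\in\mathcal F$, fix a net as in Lemma 1 with $\Delta=\xi/\ell$. By the usual volume bound, it can be chosen with at most $(1+4H\ell/\xi)^d$ elements. A hypothesis $h$ consists of a rule $\mathsf b\in\mathcal B$, a representation $\phi\in\mathcal F$, and $\ell$ corrections from its net. The set $\mathcal Q$ of hypotheses satisfies
$$\ln|\mathcal Q|\le\ln(|\mathcal F||\mathcal B|)+d\ell\ln(1+4H\ell/\xi).$$

For a hypothesis $h$, let $v^h$ be the function $v_\ell$ in (1), and define
$$u^h=R+\gamma Pv^h,\qquad\mathrm{res}^h=v^h-\mathsf bu^h,\qquad B_h=\{s:\mathrm{res}^h(s)>8\xi\}.$$
Note that $\mathrm{res}^h\le H$, and that $u^h$ is the top layer of a lookahead of depth $\ell+1$.

If $\mathsf b$ is a policy, let $\pi_h$ be that policy. If $\mathsf b=\max$, let $\pi_h$ act greedily on a fresh estimate of $u^h(s,\cdot)$ from Lemma 2. In both cases $\pi_h$ is stationary, and
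$$\sum_a\pi_h(a|s)\,u^h(s,a)\ge(\mathsf bu^h)(s)-\xi .$$
Telescoping along a trajectory gives
$$v^h(s_0)-V^{\pi_h}(s_0)=H\,\mathbb E_{s\sim\omega^{\pi_h},\,a\sim\pi_h}\big[v^h(s)-u^h(s,a)\big]\le9H\xi+H^2\omega^{\pi_h}(B_h). \tag{7}$$

Let $\mathsf b^*$ attain $\mathrm{OPT}=\max_{\mathsf b\in\mathcal B}V^{\mathsf b}(s_0)$. By Lemma 1, some hypothesis $h^*$ with rule $\mathsf b^*$ has $\|v^{h^*}-V^{\mathsf b^*}\|\le2\xi$. Hence $\mathrm{res}^{h^*}\le4\xi$ everywhere.

**Algorithm.** Put $I=\lceil3C/\alpha\rceil$ and $n=\lceil(3I/\alpha)\ln(8I|\mathcal Q|/\delta)\rceil$.

To *test* a state $s$, estimate $v^h(s)$ and $u^h(s,\cdot)$ to within $\xi$ for every $h\in\mathcal Q$. By Lemma 2 with $\beta=1$, one set of calls serves all hypotheses.

First test $s_0$. Then, for $i=1,\dots,I$:

1. Let $h_i$ be the surviving hypothesis with the largest estimate of $v^h(s_0)$. Write $\pi_i=\pi_{h_i}$, $\omega_i=\omega^{\pi_i}$ and $B_i=B_{h_i}$.
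2. Draw $n$ independent pairs with $s\sim\omega_i$ and $a\sim\pi_i(\cdot|s)$, using rollouts of geometric length. Let $\hat V_i$ be $H$ times their average reward.
3. Test the $n$ states. Discard every hypothesis whose estimated residual exceeds $6\xi$ at any of them.

Return the policy $\pi_i$ with the largest $\hat V_i$. If no hypothesis survives, stop early.

**Good event.** Choose the confidence of the tests so that all of them are accurate with probability at least $1-\delta/2$. We also require the following in every round $i$.

- Every set $B_h$ with $\omega_i(B_h)>\alpha/(3I)$ contains a sampled state. Over all rounds, this fails with probability at most $I|\mathcal Q|e^{-n\alpha/(3I)}\le\delta/8$.
- $|\hat V_i-V^{\pi_i}(s_0)|\le\varepsilon/4$. Since $3I/\alpha\ge8H^2/\varepsilon^2$, Hoeffding's inequality bounds the total failure probability by $\delta/4$.

Assume that all these events hold.

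**Some round is good.** Estimated residuals have error at most $2\xi$. So $h^*$ is never discarded, and a hypothesis $h$ is discarded whenever a state of $B_h$ is sampled. The choice of $h_i$ then gives $v^{h_i}(s_0)\ge\mathrm{OPT}-4\xi$. By (7), any round with $\omega_i(B_i)\le\alpha$ satisfies
$$\mathrm{OPT}-V^{\pi_i}(s_0)\le13H\xi+H^2\alpha\le\varepsilon/2 .$$

Suppose there is no such round. For $j>i$, the hypothesis $h_j$ survived round $i$, so $\omega_i(B_j)\le\alpha/(3I)$. The sets $B_i'=B_i\setminus\bigcup_{j>i}B_j$ are disjoint and satisfy $\omega_i(B_i')>2\alpha/3$. By (6), $\nu(B_i')>\alpha/3$ for every $i$. Summing gives $\nu(S)>I\alpha/3\ge C$, a contradiction.

Some $\pi_i$ therefore loses at most $\varepsilon/2$, and the returned policy loses at most $\varepsilon$.

**Cost.** One estimator from Lemma 2 uses at most $U=40(24A)^{4(\ell+1)}(H/\xi)^3$ calls. Each rollout makes $H$ decisions in expectation. The expected total is
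$$O\big(InU\,(H+\ln(In|\mathcal Q|/\delta))\big).$$
Up to factors of the form $(H/\varepsilon)^{O(1)}A^{O(\ell)}$, the quantity $I$ is at most $d$, the logarithm is at most $d+\ln(|\mathcal F||\mathcal B|/\delta)$, and $n$ is at most the product of these two. Such factors are at most $\Psi$, which proves the bound. $\square$

### F. Proof of Theorem 4

The operator $E$ annihilates the part of $Pf$ that lies in $\mathcal L_\phi$. Indeed, for every $g\in\mathcal L_\phi$,
$$(Ef)(x)=(Pf-g)(x)-\sum_i\lambda_i(x)(Pf-g)(x_i).$$
Hence $\|Ef\|\le(1+\Lambda)\theta(\phi)\|f\|\le\kappa\|f\|$.

**Sampling $\gamma E$.** Let $\Gamma_x=1+\sum_i|\lambda_i(x)|\le2\Lambda$. With probability $1/\Gamma_x$, call the simulator at $x$ and set $W=\gamma\Gamma_x$. With probability $|\lambda_i(x)|/\Gamma_x$, call it at $x_i$ and set $W=-\gamma\Gamma_x\,\mathrm{sign}\,\lambda_i(x)$. If $Y$ is the returned state, then $\mathbb E[Wf(Y)]=\gamma(Ef)(x)$. Each step of (3) is therefore a layer of the form (2) with $\Gamma=2\Lambda$.

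**Truncation.** Put $\xi=H/Z=\varepsilon/(8\Lambda H)$ and $\ell=\lceil\ln Z/\ln(1/\kappa)\rceil$. The stored numbers define the functions $Q_k$ and $V_k$ exactly through (3).

Define $\tilde Q_k$ and $\tilde V_k$ by restarting (3) from the zero function at index $\max(0,k-\ell)$, with the same stored numbers. If $k\le\ell$, nothing changes. Otherwise the initial discrepancy is at most $H$, and each step multiplies it by at most $\kappa$. In both cases
$$\|\tilde V_k-V_k\|\le\|\tilde Q_k-Q_k\|\le\kappa^\ell H\le\xi\qquad(k\ge1).$$

**Training.** The function $P\tilde V_k$ is the top layer of a recursion of the form (2) with depth at most $\ell+1$. Let $w_{k,i}$ be the estimate of $(P\tilde V_k)(x_i)$ from Lemma 2, computed with fresh samples, tolerance $\xi$ and failure probability $\delta/(JK)$. Since
$$G^{4(\ell+1)}Z^{2+\beta}\le G^8Z^p,$$
the total number of calls is as stated. With probability at least $1-\delta$, we have $|w_{k,i}-(PV_k)(x_i)|\le2\xi$ for all $k$ and $i$.

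**Accuracy.** Equation (3) can be rewritten as
$$Q_{k+1}=R+\gamma PV_k+\gamma\sum_i\lambda_i\,\big(w_{k,i}-(PV_k)(x_i)\big).$$
On the event above,
$$\|V_{k+1}-V^*\|\le\|Q_{k+1}-Q^*\|\le\gamma\|V_k-V^*\|+2\Lambda\xi .$$
It follows that $\|Q_K-Q^*\|\le\gamma^KH+2\Lambda\xi H\le\varepsilon/2$.

At a query state $s$, estimate $\tilde Q_K(s,\cdot)$ to within $\xi$ using Lemma 2. This takes $O(G^8Z^p\ln(1/\delta'))$ calls, and the total error is at most $\varepsilon/2+2\xi\le\varepsilon$. $\square$
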